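\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{clm}{Claim}[section]
\numberwithin{equation}{section}

\newcommand{\bbG}{\mathbb G}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\ra}{\rightarrow}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\level}{level}

\begin{document}

\title[A short proof of Willard's counter-example]{A short proof of Willard's
counter-example to Feder, Kinne and Rafiey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Willard showed that the list-shrinking rule proposed by Feder, Kinne and Rafiey
in 2017 can destroy the only solution of a digraph homomorphism problem, even
when the target is a balanced core. I give a short, self-contained proof, using
an instance with 20 vertices.
\end{abstract}

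\maketitle

\section{The Feder-Kinne-Rafiey deletion rule}

In 2017, Feder, Kinne and Rafiey \cite{fkr} proposed a polynomial-time algorithm
for deciding whether $\bbG\ra\bbH$, where $\bbH$ is a fixed digraph with a weak
near unanimity (WNU) polymorphism. In the ternary case, the only one needed here,
this is a homomorphism $\phi:\bbH^3\ra\bbH$ satisfying
\[
\phi(a,a,a)=a\quad\text{and}\quad \phi(b,b,a)=\phi(b,a,b)=\phi(a,b,b).
\]
Their algorithm first enforces $(2,3)$-consistency, which leaves a list
$L(x)\subseteq V(\bbH)$ of candidate values for each $x\in V(\bbG)$. It then
shrinks the lists, updating $\phi$ along the way, by this rule: delete $a$ from
$L(x)$ if $\phi(b,b,a)\ne a$ for some $b\in L(x)$.

The aim was to settle the CSP Dichotomy Conjecture of Feder and Vardi \cite{fv},
which Bulatov \cite{bul} and Zhuk \cite{zhuk} proved by other methods. The claim
in \cite{fkr} was retracted after Willard established the following
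\cite[Claim~1.1]{wil}. (A digraph is \emph{balanced} if its vertices can be given
integer levels so that each edge rises by exactly one level. It is a \emph{core}
if all its endomorphisms are bijective.)

\begin{clm}[Willard]\label{main}
There are finite digraphs $\bbG$ and $\bbH$, with $\bbH$ a balanced core, and a
ternary WNU polymorphism $\phi'$ of $\bbH$, having these properties.
\begin{enumerate}
\item There is exactly one homomorphism $h:\bbG\ra\bbH$.
\item For every $x\in V(\bbG)$, the list $L(x)$ left by $(2,3)$-consistency
satisfies:
\begin{enumerate}
\item $\phi'(b,b,a)\ne a$ for some $a,b\in L(x)$;
\item whenever $a,b\in L(x)$ and $\phi'(b,b,a)\ne a$, we have $a=h(x)$.
\end{enumerate}
\end{enumerate}
\end{clm}

So the rule applies to every list, and wherever it is first applied it destroys
the only solution.

Willard's proof, the only one I know of, starts from a template with a 5-ary
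relation and passes it through the general translation to digraphs of Bul\'in,
Deli\'c, Jackson and Niven \cite{bdjn}. The resulting $\bbG$ and $\bbH$ are built
from zigzag paths and have 178 and 198 vertices. The core property and the
existence of $\phi'$ are imported from \cite[Corollary~4.2 and
Theorem~5.1]{bdjn}, and the values of $\phi'$ on the lists have to be extracted
from the construction given there.

The proof in the next section dispenses with that translation. The polymorphism
is given by a formula and checked in one paragraph. The instance $\bbG$ has 20
vertices, and $\bbH$ is connected and has at most 180. The only outside fact used
is that every finite digraph retracts onto a core. The last section comments on
the scope of the example.

\section{Proof of Claim~\ref{main}}

\subsection{The underlying binary CSP}

Let $I=\{0,1,2,3\}$. For $i\in I$, let $A_i$ be the four-element set of functions
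$a:I\setminus\{i\}\ra\bbZ_2$ with
\[
\sum_{j\ne i}a(j)=\begin{cases}1&\text{if $i=0$,}\\ 0&\text{otherwise.}\end{cases}
\]
Say that $a\in A_i$ and $b\in A_j$ \emph{agree} if either $i=j$ and $a=b$, or
$i\ne j$ and $a(j)=b(i)$.

\begin{clm}\label{parity}\leavevmode
\begin{enumerate}
\item No four elements $a_0\in A_0,\ldots,a_3\in A_3$ agree pairwise.
\item Let $i,j,k\in I$. If $a\in A_i$ and $b\in A_j$ agree, then some $c\in A_k$
agrees with both.
\end{enumerate}
\end{clm}

\begin{proof}
(1) The sum $\sum_i\sum_{j\ne i}a_i(j)$ equals $1$, but agreement would make its
terms cancel in pairs.

(2) If $k\in\{i,j\}$, take $a$ or $b$. Otherwise agreement prescribes at most two
of the three values of $c$, and a remaining value can be used to correct the sum.
\end{proof}

Now add four new elements $*_0,\ldots,*_3$, which will form the unique solution.
Put $A_{i+4}=\{*_i\}$ for $i\in I$ and $A=A_0\cup\cdots\cup A_7$. An element
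$a\in A_k$ has \emph{rank} $r(a)=k$. For $i\le j$ in $I$, define
$R_{ij}\subseteq A^2$ by letting $R_{ii}$ be the equality relation on $A$ and, for
$i<j$,
\[
R_{ij}=\{(a,b)\in A_j\times A_i:\text{$a$ and $b$ agree}\}\cup\{(*_j,*_i)\}.
\]
In both cases,
\begin{equation}\label{rank}
r(a)-r(b)=j-i\quad\text{for all $(a,b)\in R_{ij}$.}
\end{equation}
Define $m:A^3\ra A$ by
\[
m(a,b,c)=\begin{cases}
a+b+c&\text{if $r(a)=r(b)=r(c)$,}\\
\text{the first argument of least rank}&\text{otherwise,}
\end{cases}
\]
where a sum of three copies of $*_i$ is read as $*_i$. The rank of $m(a,b,c)$ is
always the least of the three ranks, and
\begin{equation}\label{wnu}
m(b,b,a)=m(b,a,b)=m(a,b,b)=\begin{cases}
a&\text{if $r(a)\le r(b)$,}\\ b&\text{if $r(a)>r(b)$.}\end{cases}
\end{equation}

\begin{clm}\label{pres}
The operation $m$ preserves every $R_{ij}$.
\end{clm}

\begin{proof}
We may assume $i<j$. Take three pairs in $R_{ij}$. If their first entries do not
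all have the same rank, then by \eqref{rank} the operation $m$ selects the same
pair in both coordinates. Otherwise all three pairs equal $(*_j,*_i)$, or all
three lie in $A_j\times A_i$, where agreement is a linear equation and so passes
to their sum.
\end{proof}

\subsection{Remarks on sources}

The parity system above is Tseitin's contradiction \cite{tse} on the complete
graph $K_4$. Willard uses the same system, and I take from him the idea of
adjoining one solution whose values lose to all others under the polymorphism.
The retraction notice in \cite{fkr} also outlines this mechanism. As in
\cite{wil}, the resulting algebra is of the semilattice block Mal'tsev kind
studied by Bulatov \cite{sbm}.

Encoding a CSP in a balanced digraph goes back to Feder and Vardi \cite{fv}; see
also \cite{ats,bdjn}. The simplification here lies in the choice of encoding. Each
element of $A$ becomes a directed path with positions $0,\ldots,4$, and $R_{ij}$
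is drawn from position $i$ to position $j+1$. When the arguments of the
polymorphism occupy different positions, its value is an auxiliary vertex
recording only the interval that they span and their least level. (This is in the
spirit of the power-set construction in \cite{fv}.) Auxiliary vertices lie on no
directed path with four edges, so they appear in no list.

\subsection{The digraph $\bbH_0$ and its polymorphism}

The target $\bbH$ will be a core of the digraph $\bbH_0$ defined here. A
\emph{type} is a triple of integers $(p,q,\ell)$ with
\[
0\le p\le q\le 4\quad\text{and}\quad p\le \ell\le p+7 .
\]
Write $(p,q,\ell)\prec(p',q',\ell')$ if $p<p'$, $q<q'$ and $\ell'=\ell+1$. The
vertices of $\bbH_0$ are
\begin{itemize}
\item the 100 \emph{main} vertices $(a,p)$ with $a\in A$ and $0\le p\le 4$, where
$(a,p)$ has type $(p,p,p+r(a))$;
\item 80 \emph{auxiliary} vertices, one of each type $(p,q,\ell)$ with $p<q$.
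\end{itemize}
Its edges are
\begin{itemize}
\item $(a,i)\ra(b,j+1)$, whenever $i\le j$ in $I$ and $(a,b)\in R_{ij}$;
\item $u\ra v$, whenever $\type(u)\prec\type(v)$ and at least one of $u,v$ is
auxiliary.
\end{itemize}
By \eqref{rank}, edges $u\ra v$ of the first kind also satisfy
$\type(u)\prec\type(v)$. Hence $\bbH_0$ is balanced, the \emph{level} of a vertex
being the last entry of its type.

Given vertices $u_k$ of types $(p_k,q_k,\ell_k)$ for $k=1,2,3$, form the triple
\begin{equation}\label{join}
(p,q,\ell)=\bigl(\min_k p_k,\ \max_k q_k,\ \min_k\ell_k\bigr),
\end{equation}
which is again a type. If $p<q$, let $\phi(u_1,u_2,u_3)$ be the auxiliary vertex
of this type. If $p=q$, then each $u_k$ is a main vertex $(a_k,p)$, and we put
\[
\phi(u_1,u_2,u_3)=(m(a_1,a_2,a_3),p).
\]
In either case $\phi(u_1,u_2,u_3)$ has type \eqref{join}.

\begin{clm}\label{poly}
The operation $\phi$ is a WNU polymorphism of $\bbH_0$.
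\end{clm}

\begin{proof}
The identities follow from \eqref{wnu}, since \eqref{join} is symmetric and
idempotent. Suppose $u_k\ra v_k$ for $k=1,2,3$, and let $u=\phi(u_1,u_2,u_3)$ and
$v=\phi(v_1,v_2,v_3)$. Minimum and maximum preserve strict inequalities and
commute with adding $1$, so $\type(u)\prec\type(v)$. This gives $u\ra v$ unless
both $u$ and $v$ are main. In that case there are $i\le j$ such that
$u_k=(a_k,i)$, $v_k=(b_k,j+1)$ and $(a_k,b_k)\in R_{ij}$ for all $k$. Then
$u\ra v$ by Claim~\ref{pres}.
\end{proof}

\subsection{The instance $\bbG$}

The digraph $\bbG$ (Figure~\ref{figG}) consists of four disjoint directed paths
\[
x_{i,0}\ra x_{i,1}\ra x_{i,2}\ra x_{i,3}\ra x_{i,4}\qquad(i\in I)
\]
together with six \emph{cross edges}
\[
x_{j,i}\ra x_{i,j+1}\qquad(\text{$i<j$ in $I$}).
\]
Since $(*_j,*_i)\in R_{ij}$, the map $h(x_{i,p})=(*_i,p)$ is a homomorphism
$\bbG\ra\bbH_0$.

\begin{figure}[ht]
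\begin{tikzpicture}[x=2cm,y=.7cm,
  arr/.style={->,>=stealth,thick,shorten >=3pt,shorten <=3pt}]
\foreach \a in {0,1,2,3}{
  \foreach \b in {0,1,2,3,4}{\fill (\a,\a+\b) circle (2pt);}
  \foreach \b in {0,1,2,3}{\draw[arr] (\a,\a+\b) -- (\a,\a+\b+1);}
  \node[anchor=north] at (\a,\a) {$x_{\a,0}$};
  \node[anchor=south] at (\a,\a+4) {$x_{\a,4}$};
}
\foreach \a/\b in {0/1,0/2,0/3,1/2,1/3,2/3}{
  \draw[arr] (\b,\a+\b) -- (\a,\a+\b+1);}
\end{tikzpicture}
\caption{All of $\bbG$. Each arrow is a single edge.}\label{figG}
\end{figure}

\subsection{The lists and the unique solution}

I first recall how the lists are defined, for any target. Suppose that for all
$x,y\in V(\bbG)$ we have a set $K(x,y)$ of pairs $(u,v)$, each making
$x\mapsto u$, $y\mapsto v$ a homomorphism on the subdigraph induced by $\{x,y\}$.
(In particular $u=v$ if $x=y$.) Call this family \emph{consistent} if for every
$(u,v)\in K(x,y)$ and every $z\in V(\bbG)$ there is a $w$ with $(u,w)\in K(x,z)$
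and $(w,v)\in K(z,y)$. Enforcing $(2,3)$-consistency computes the largest
consistent family $L(x,y)$, and $L(x)=\{u:(u,u)\in L(x,x)\}$. Two properties
follow directly.
\begin{itemize}
\item[(L1)] If $x\ra y$ in $\bbG$, then each member of $L(x)$ has an out-neighbour
in $L(y)$, and each member of $L(y)$ has an in-neighbour in $L(x)$.
\item[(L2)] Every homomorphism $g$ from $\bbG$ to the target satisfies
$g(x)\in L(x)$.
\end{itemize}
Write $L_0(x)$ for the lists when the target is $\bbH_0$.

\begin{clm}\label{lists}
$L_0(x_{i,p})=(A_i\cup\{*_i\})\times\{p\}$ for all $i\in I$ and $0\le p\le 4$.
\end{clm}

\begin{proof}
The sets
\[
K(x_{i,p},x_{j,q})=\{((a,p),(b,q)):\text{$a\in A_i$ and $b\in A_j$ agree}\}
\]
respect the edges of $\bbG$ by construction, and they form a consistent family by
Claim~\ref{parity}(2). Together with (L2) applied to $h$, this proves $\supseteq$.

Conversely, let $u\in L_0(x_{i,p})$. By (L1) there is a walk
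$u_0\ra\cdots\ra u_4$ in $\bbH_0$ with $u_p=u$. Along this walk, each of the first
two entries of the type increases strictly within $\{0,\ldots,4\}$. So both
entries equal $p$ at $u$; that is, $u=(a,p)$ for some $a\in A$. This argument
applies to every list. Since edges between main vertices at consecutive positions
do not change the element of $A$, (L1) now gives $(a,t)\in L_0(x_{i,t})$ for all
$t$.

If $i>0$, apply (L1) to the cross edge $x_{i,0}\ra x_{0,i+1}$ to get
$(a,b)\in R_{0i}$ for some $b$. If $i=0$, apply it to $x_{1,0}\ra x_{0,2}$ to get
$(b,a)\in R_{01}$ for some $b$. Either way, $a\in A_i\cup\{*_i\}$.
\end{proof}

\begin{clm}\label{unique}
The only homomorphism $\bbG\ra\bbH_0$ is $h$.
\end{clm}

\begin{proof}
By (L2), Claim~\ref{lists} and the path edges, any homomorphism has the form
$x_{i,p}\mapsto(a_i,p)$ with $a_i\in A_i\cup\{*_i\}$. The cross edges give
$(a_j,a_i)\in R_{ij}$ for all $i<j$. So either $a_i=*_i$ for all $i$, or the $a_i$
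are all unstarred and agree pairwise. Claim~\ref{parity}(1) excludes the latter.
\end{proof}

Since $*_i$ has greater rank than the members of $A_i$, Claim~\ref{lists} and
\eqref{wnu} show that for all $x\in V(\bbG)$ and $u,v\in L_0(x)$,
\begin{equation}\label{onlists}
\phi(v,v,u)=\begin{cases}v&\text{if $u=h(x)$,}\\ u&\text{otherwise.}\end{cases}
\end{equation}
Each list has five members, so $\bbG$, $\bbH_0$ and $\phi$ meet every requirement
of Claim~\ref{main} except that the target be a core.

\subsection{Passing to a core}

The one danger in retracting $\bbH_0$ is that a list might collapse to
$\{h(x)\}$. Levels prevent this, because of the following observation.

\begin{clm}\label{conn}
All edges of $\bbH_0$ lie in a single weakly connected component $C$.
\end{clm}

\begin{proof}
For each $a\in A$, the vertices $(a,0),\ldots,(a,4)$ form a directed path. If
$r(b)=r(a)+1$, then $(a,1)$ and $(b,0)$ both have an edge to the auxiliary vertex
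of type $(2,3,r(a)+2)$. So one component $C$ contains all main vertices. The head
of any edge has a type $(p,q,\ell)$ with $p\ge1$. If it is not main, it receives
an edge from a main vertex of type $(p-1,p-1,\ell-1)$, so it too lies in $C$.
\end{proof}

Let $\rho$ be a retraction of $\bbH_0$ onto a core $\bbH$. (Take an idempotent
power of an endomorphism with smallest image; see \cite{hn}.) As an induced
subdigraph of $\bbH_0$, the digraph $\bbH$ is balanced. A core with an edge has no
isolated vertices, so $\bbH=\rho(C)$ is connected. Put
\[
\phi'(u,v,w)=\rho(\phi(u,v,w))\qquad(u,v,w\in V(\bbH)).
\]
By Claim~\ref{poly}, this is a WNU polymorphism of $\bbH$. By
Claim~\ref{unique} we have $\rho\circ h=h$, so $h$ maps into $\bbH$ and is the
only homomorphism $\bbG\ra\bbH$. This proves (1).

Let $L(x)$ be the lists for the target $\bbH$. A consistent family for $\bbH$ is
also one for $\bbH_0$, and $\rho$ carries a consistent family for $\bbH_0$ to one
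for $\bbH$. Therefore
\[
\rho(L_0(x))\subseteq L(x)\subseteq L_0(x).
\]
As $\rho$ fixes $L(x)$ pointwise, \eqref{onlists} holds with $\phi'$ in place of
$\phi$ for all $u,v\in L(x)$. This proves (2b), and for (2a) it suffices to find a
member of $L(x)$ other than $h(x)$.

The quantity $\level(\rho(u))-\level(u)$ takes the same value at the two ends of
any edge, and it vanishes at $h(x)$. Hence $\rho$ preserves levels throughout $C$.
Choose $v\in L_0(x)\setminus\{h(x)\}$. By Claim~\ref{lists}, $v$ is a main vertex
four levels below $h(x)$. Thus $\rho(v)\in L(x)$ and $\rho(v)\ne h(x)$. This
completes the proof of Claim~\ref{main}.\qed

\section{Discussion}

Giving the starred elements the highest ranks serves two purposes. It makes them
lose under $m$, which yields condition (2). It also places the solution four
levels above the rest of each list. No retraction can then merge the two, so there
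is no need to determine the core or its endomorphisms.

The example has the same limitation as Willard's example for Claim~\ref{main}. Its
lists split into a starred and an unstarred part, which can be searched
separately. Willard sketches further examples that do not split in this way
\cite[Section~4]{wil}; these go beyond Claim~\ref{main}, and I have not treated
them. Nor do I make any claim about the revised algorithm of Feder, Kinne, Murali
and Rafiey \cite{fkmr}, which handles such parts one at a time.

\end{document}
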